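# The price of exact reconciliation of Bayes and empirical Bayes interval estimation for small area means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-level normal model with $m$ areas, Sen, Hirose and Lahiri (2025) reconciled hierarchical Bayes and empirical Bayes (EB) intervals on average over the data, up to $o(m^{-1})$, with a different prior for each area. We determine what exact reconciliation costs. For any prior of polynomial growth on the variance component, common to all areas, we construct nonrandomized sets whose posterior coverage is exactly $1-\alpha$ for every data set and whose EB coverage is exactly $1-\alpha$ for all hyperparameter values. On the support of the prior, their expected length is asymptotically $\rho$ times that of the oracle interval, and this constant cannot be improved. It depends only on $\alpha$ and the shrinkage factor, always exceeds one, and is below $1.40$ at the 95% level. The same price is paid by any credible set that has at least nominal EB coverage under a proper or Jeffreys prior. For large $m$, no interval achieves exact reconciliation if the prior allows small variances. The lower bounds come from an expansion that holds for all equivariant set estimators at once. It also shows that area-specific matching priors are unavoidable for efficient intervals.

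## 1 Introduction

Hierarchical normal models are the standard way to share information among related estimation problems, from Stein estimation and meta-analysis to small area estimation (SAE). The basic model is that of Fay and Herriot (1979). For areas $i=1,\dots,m$,

$$\text{Level 1: } y_i\mid\theta_i\overset{\rm ind}\sim N(\theta_i,D_i),\qquad \text{Level 2: } \theta_i\mid\beta,A\overset{\rm ind}\sim N(x_i'\beta,A).$$

The variances $D_i$ and covariates $x_i\in\mathbb R^p$ are known, while $\beta$ and $A>0$ are unknown. We write $v_i=\theta_i-x_i'\beta$ and $e_i=y_i-\theta_i$. A hierarchical Bayes analysis adds

$$\text{Level 3: } (\beta,A)\sim d\beta\,\pi(dA).$$

A set estimator $C_i=C_i(y)$ of $\theta_i$ has a posterior coverage, an expected posterior coverage and an EB coverage:

$$\mathrm{PC}(y)=P^\pi(\theta_i\in C_i\mid y),\qquad \mathrm{EPC}(A)=E_A[\mathrm{PC}(y)],\qquad \mathrm{EBC}(A)=P_A(\theta_i\in C_i).$$

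Here $P_A$ and $E_A$ refer to Levels 1 and 2. Throughout, set estimators are jointly measurable and equivariant: $C_i(y+Xb)=C_i(y)+x_i'b$, where $X$ has rows $x_j'$. Hence EPC and EBC do not depend on $\beta$.

Put $\gamma=1-\alpha\in(0,1)$. We call $C_i$ **exactly reconciled** if

$$\mathrm{PC}(y)=\gamma\ \text{ for every } y,\qquad \mathrm{EBC}(A)=\gamma\ \text{ for every } A>0. \tag{1.1}$$

This article finds the shortest such sets, to first order, for a prior fixed in advance.

## 2 Existing literature

### 2.1 Interval estimation of small area means

Let $z=z_{\alpha/2}$, $B_i=D_i/(A+D_i)$ and $g_{1i}=AB_i$. If the hyperparameters were known, one would report the oracle interval

$$I_i^{\rm O}:\ (1-B_i)y_i+B_ix_i'\beta\pm z\sqrt{g_{1i}}.$$

Its length is $\sqrt{1-B_i}$ times that of the direct interval $y_i\pm z\sqrt{D_i}$. Morris (1983) defined an EB confidence set by the requirement $\mathrm{EBC}\ge\gamma$. Yoshimori and Lahiri (2014) and Hirose (2017) gave estimated versions of $I_i^{\rm O}$ with coverage error $O(m^{-3/2})$ at each fixed $A$.

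EB intervals tend to miss the outlying areas (Hoff, 2022). The intervals of Burris and Hoff (2020) have exact coverage given $\theta_i$, but their posterior coverage is not controlled.

### 2.2 Matching priors

Datta, Ghosh and Mukerjee (2000) expanded the EB coverage of posterior quantiles in the balanced model and obtained the prior $A/(A+D)$. Their $m^{-1}$ term is a derivative, as is the corresponding term for prediction in Datta, Mukerjee, Ghosh and Sweeting (2000). Datta, Rao and Smith (2005) matched posterior variance with mean squared error by an area-specific prior. Ganesh and Lahiri (2008) obtained a single prior by averaging that criterion over areas.

The closest work is Sen, Hirose and Lahiri (2025). They require $\mathrm{EPC}=\mathrm{EBC}+o(m^{-1})$. For the two second-order intervals above, separate calculations lead them to the same prior,

$$\pi_i(A)=\operatorname{tr}[V^{-2}]\,(A+D_i)\,A,\qquad V=\operatorname{diag}(A+D_1,\dots,A+D_m). \tag{2.1}$$

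Outside SAE, Müller and Norets (2016) and Duanmu, Roy and Smith (2023) show that on finite or compact parameter spaces *some* prior turns suitable credible sets into confidence sets. For a *given* prior in a regular parametric model, Severini (1993) and Sweeting (1999) obtain higher-order matching by small adjustments of the region.

Existence alone is not the issue in (1.1). Reporting $\mathbb R$ with probability $\gamma$ and the empty set otherwise satisfies it, and randomization can be removed as in Romanovsky and Sudakov (1965). The issue is length.

### 2.3 Our contribution

Theorems 2 and 3 show that the smallest asymptotic expected length of an exactly reconciled set is

$$\rho(B_i)\times 2z\sqrt{g_{1i}},$$

where $\rho>1$ is the value of a variational problem that we solve. The answer does not depend on the prior, the covariates or the other sampling variances. Thus a coverage discrepancy of order $m^{-1}$ can be removed completely, but only by a first-order increase in length.

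Section 3 gives the conditions. Section 4 expands $\mathrm{EBC}-\mathrm{EPC}$ for arbitrary sets. Section 5 contains the main results and Section 6 treats special cases. Section 7 is a discussion. Appendix A proves the results, and Appendix B proves the lemmas they use.

## 3 Notations and regularity conditions

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $z_x=\Phi^{-1}(1-x)$, $|C|$ for Lebesgue measure, and $\triangle$ for symmetric difference. The area $i$, its variance $D_i$ and the dimension $p\ge0$ stay fixed as $m\to\infty$.

- **R1:** $X$ has rank $p$, and the leverage $q_i=x_i'(X'X)^{-1}x_i$ satisfies $q_i<1$ and $q_i=O(m^{-1})$.
- **R2:** $0<\underline D\le D_j\le\overline D<\infty$ for all $j$.
- **R3:** The measure $\pi$ may depend on $m$, but $c_1\pi_0\le\pi\le c_2\pi_0$ for positive constants $c_1,c_2$. Here $\pi_0$ is a fixed nonzero measure on $(0,\infty)$ with $\int(1+A)^{-k}\,d\pi_0<\infty$ for some $k$. Its support in $(0,\infty)$ is denoted by $\mathcal S$.
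- **R4:** $\pi$ has a $C^1$ density, also written $\pi$. The density and its derivative are bounded on compact subsets of $(0,\infty)$, uniformly in $m$.

R3 covers every fixed proper prior, discrete or not. After rescaling, the flat prior, the Jeffreys prior $(\operatorname{tr}V^{-2})^{1/2}$ and the prior (2.1) satisfy both R3 and R4. The results on exact reconciliation do not need R4.

## 4 Asymptotic expansion of the coverage gap

For a set estimator $C_i$, define

$$\nu(A)=E_A\Big[\big(\mathrm{PC}(y)-1\{\theta_i\in C_i\}\big)\big(v_i^2/A-1\big)\Big].$$

For a credible set, $\nu$ is the covariance between a miss and the squared standardized random effect.

**Theorem 1.** Assume R1–R4. Let $\psi\in C^2[0,\infty)$ be constant near $0$ and zero for large $A$. Then, uniformly over all set estimators,

$$\int\psi\,(\mathrm{EBC}-\mathrm{EPC})\,d\pi=-\int\psi'(A)\,\frac{\nu(A)}{A\operatorname{tr}[V^{-2}]}\,\pi(dA)+o(m^{-1}). \tag{4.1}$$

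The theorem needs no smoothness of $C_i$ and no expansion of its endpoints. It can be read as a conservation law: $\pi\nu/(A\operatorname{tr}V^{-2})$ equals the excess coverage accumulated on $(0,A)$.

Call $C_i$ *efficient* if $P_A(\theta_i\in C_i\triangle I_i^{\rm O})\to0$ for every $A$. Call $\pi$ *weakly matching* for $C_i$ if the left side of (4.1) is $o(m^{-1})$ whenever $\psi$ also vanishes near $0$. This is implied by the criterion of Sen, Hirose and Lahiri when that criterion holds locally uniformly in $A$.

**Corollary 1.** Assume R1–R4, and let $\pi_0$ have a positive continuous density. Let $C_i$ be efficient and put $J_m=m\pi/\pi_i$.

1. The prior $\pi$ is weakly matching for $C_i$ if and only if $J_m(A)-J_m(1)\to0$ for every $A$.
2. No such prior is weakly matching for efficient sets in two areas that satisfy R1 and have different sampling variances.
3. If $\mathrm{PC}\equiv\gamma$ and $\mathrm{EBC}\ge\gamma$, then every subsequential limit of $J_m$ is nondecreasing.

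**Remark 4.1 [Comparison with $\pi_i$].** Part 1 explains why Sen, Hirose and Lahiri found the same prior twice: (2.1) is the matching prior of every efficient set. Part 2 shows that no other choice of efficient intervals can remove its dependence on the area.

## 5 Exactly reconciled sets and their length

### 5.1 The constant $\rho$

If the left side of (4.1) vanishes for all $\psi$, including those with $\psi(0)\ne0$, then $\nu$ must vanish in the limit. This leads to the following problem.

For $B\in(0,1)$, let $Z,W$ be independent $N(0,1)$ variables and put $T=\sqrt{1-B}\,Z+\sqrt B\,W$. They represent the standardized direct estimate, oracle prediction error and random effect. Define $2z\rho(B)$ as the minimum of $E|K(Z)|$ over measurable families of sets $K(x)\subset\mathbb R$ such that

$$P(W\in K(x))=\gamma\ \text{ for all } x,\qquad E[T^2;\,W\in K(Z)]=\gamma. \tag{5.1}$$

Let $0<w_0<w_1$ satisfy $P(w_0\le|W|\le w_1)=\gamma$ and $w_0\phi(w_0)=w_1\phi(w_1)$.

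**Proposition 1.**

1. The minimum is attained, uniquely up to null sets, by
$$K_B(x)=\Big\{w:\ 1/\phi(w)-\lambda\big(\sqrt{1-B}\,x+\sqrt B\,w\big)^2\le\lambda_0(x)\Big\}. \tag{5.2}$$
The multipliers $\lambda_0(x)$ and $\lambda=\lambda(B)>0$ are determined by (5.1). Each $K_B(x)$ consists of at most two intervals.
2. The function $\rho$ is continuous, nondecreasing and strictly greater than $1$. Its limits are $\rho(0+)=1$ and $\rho(1-)=(w_1-w_0)/z$.

For $\alpha=0.05$ we have $w_0\approx0.056$ and $w_1\approx2.796$, so $\rho(1-)\approx1.398$. On the original scale, (5.2) becomes

$$C_i^*=(1-B_i)y_i+B_ix_i'\beta+\sqrt{g_{1i}}\;K_{B_i}\!\Big(\frac{y_i-x_i'\beta}{\sqrt{A+D_i}}\Big),$$

and $E_A|C_i^*|=2z\sqrt{g_{1i}}\,\rho(B_i)$.

### 5.2 Lower bound

**Theorem 2.** Assume R1–R3. Suppose that a sequence of sets $C_i$ satisfies one of the following.

- **(a)** The sets are exactly reconciled.
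- **(b)** $\mathrm{PC}\equiv\gamma$, $\mathrm{EBC}\ge\gamma$, and $\int(1+A)^{-1/2}\,d\pi_0<\infty$.
- **(c)** R4 holds, $E_A|\mathrm{PC}-\gamma|\to0$ for every $A$, and $\int_0^a|\mathrm{EBC}-\mathrm{EPC}|\,d\pi=o(m^{-1})$ for every $a<\infty$.

Then for every continuous $f\ge0$ with compact support in $(0,\infty)$,

$$\liminf_{m\to\infty}\int f(A)\Big\{E_A|C_i|-2z\sqrt{g_{1i}}\,\rho(B_i)\Big\}\,\pi(dA)\ge0 .$$

**Remark 5.1 [Weaker requirements, same price].** Case (b) covers every credible set that meets Morris's definition under a proper or Jeffreys prior. Case (c) covers second-order matching that holds uniformly down to $A=0$. In particular, the matching achieved by (2.1) cannot be uniform near zero for intervals of oracle length.

### 5.3 Attainment

**Theorem 3.** Assume R1–R3. For every $m$ for which the posterior is proper, there is an exactly reconciled, nonrandomized set estimator $C_i$ whose values are bounded Borel sets. These estimators can be chosen so that

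$$E_A|C_i\triangle C_i^*|\to0,\qquad\text{and hence}\qquad E_A|C_i|\to2z\sqrt{g_{1i}}\,\rho(B_i),$$

uniformly for $A$ in compact subsets of $\mathcal S$.

**Remark 5.2 [One prior for all areas].** The theorem applies to every area with the same $\pi$, so all the sets are credible sets of one posterior. At the 95% level, their limiting length is less than $1.40\sqrt{1-B_i}$ times that of the direct interval.

**Remark 5.3 [A plug-in version].** Substituting consistent equivariant estimates into $C_i^*$ gives a union of at most two intervals with $\nu\to0$ on $\mathcal S$. By Theorem 1, every prior satisfying R3 and R4 is weakly matching for it.

## 6 Special cases

### 6.1 Intervals

When $A$ is small, one cannot restrict attention to intervals, whatever their length and however their tails are allocated.

**Corollary 2.** Assume R1–R3 and $\alpha<1/2$. Suppose that $\pi_0$ gives positive mass to $(0,A^*)$, where

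$$A^*=z_\alpha^2D_i/\{4\phi(0)\}^2 .$$

Then for all large $m$, no interval estimator satisfies (a) or (b) of Theorem 2.

For $\alpha=0.05$, $A^*\approx1.06\,D_i$. So under a Jeffreys, inverse gamma or half-Cauchy prior, every 95% credible interval fails Morris's definition once $m$ is large.

### 6.2 The flat prior and the balanced case

For the flat prior, $J_m$ lies between constant multiples of $(1+A)/A$. None of its limits is nondecreasing. By Corollary 1, efficient credible sets under this prior also fail Morris's definition for large $m$.

If in addition $D_j\equiv D$, then (4.1) gives, for every efficient set and in the integrated sense,

$$\mathrm{EPC}-\mathrm{EBC}=\frac{2z\phi(z)D^2}{mA^2}+o(m^{-1}).$$

This agrees with the value that Sen, Hirose and Lahiri computed for their interval.

## 7 Discussion

Exact reconciliation is available under any prior satisfying R3. Asymptotically it imposes one extra constraint: a miss must be uncorrelated with the squared random effect. The factor $\rho$ is the cost of that constraint.

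The results have three limitations. The proof of Theorem 3 uses two compactness arguments, so it gives no algorithm, and the exact sets agree with unions of two intervals only up to vanishing length. The lower bound is an average over an arbitrarily short range of $A$, not a pointwise bound. For heavy-tailed priors, when conservative coverage is accepted, Corollary 1 gives only a necessary condition for efficiency.

Models with several unknown variance components, such as nested error regression, are not treated here.

## References

Burris, K. and Hoff, P. (2020). Exact adaptive confidence intervals for small areas. *J. Surv. Stat. Methodol.* 8, 206–230.

Datta, G. S., Ghosh, M. and Mukerjee, R. (2000). Some new results on probability matching priors. *Calcutta Statist. Assoc. Bull.* 50, 179–192.

Datta, G. S., Mukerjee, R., Ghosh, M. and Sweeting, T. J. (2000). Bayesian prediction with approximate frequentist validity. *Ann. Statist.* 28, 1414–1426.

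Datta, G. S., Rao, J. N. K. and Smith, D. D. (2005). On measuring the variability of small area estimators under a basic area level model. *Biometrika* 92, 183–196.

Duanmu, H., Roy, D. M. and Smith, A. (2023). Existence of matching priors on compact spaces. *Biometrika* 110; arXiv:2011.03655.

Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places. *J. Amer. Statist. Assoc.* 74, 269–277.

Ganesh, N. and Lahiri, P. (2008). A new class of average moment matching priors. *Biometrika* 95, 514–520.

Hirose, M. Y. (2017). Non-area-specific adjustment factor for second-order efficient empirical Bayes confidence interval. *Comput. Statist. Data Anal.* 116, 67–78.

Hoff, P. (2022). Coverage properties of empirical Bayes intervals. arXiv:2203.02569.

Kellerer, H. G. (1961). Funktionen auf Produkträumen mit vorgegebenen Marginal-Funktionen. *Math. Ann.* 144, 323–344.

Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. *J. Math. Mech.* 15, 971–972.

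Morris, C. N. (1983). Parametric empirical Bayes inference: theory and applications. *J. Amer. Statist. Assoc.* 78, 47–55.

Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* 111, 1233–1241.

Romanovsky, J. V. and Sudakov, V. N. (1965). On the existence of independent partition. *Trudy Mat. Inst. Steklov.* 79, 5–10.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Sen, A., Hirose, M. Y. and Lahiri, P. (2025). Reconciliation of Bayes and empirical Bayes interval estimation with application to small area estimation. arXiv:2511.13037.

Severini, T. A. (1993). Bayesian interval estimates which are also confidence intervals. *J. R. Stat. Soc. B* 55, 533–540.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Sweeting, T. J. (1999). On the construction of Bayes–confidence regions. *J. R. Stat. Soc. B* 61, 849–861.

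Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29, 1028–1045.

Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. *Ann. Statist.* 42, 1233–1261.

## Appendix A

### A.1 Proof of theorems

Write $D=D_i$ and $\Delta=\mathrm{EBC}-\mathrm{EPC}$. The symbol $\lesssim$ hides constants that do not depend on $m$, and $\|\cdot\|_{\rm TV}$ is total variation distance.

**Removing $\beta$.** Let $n=m-1-p$ and $\ell=X_{-i}(X_{-i}'X_{-i})^{-1}x_i$, so that $|\ell|^2=q_i/(1-q_i)$. Choose a matrix $M$ with $n$ orthonormal columns such that $M'X_{-i}=0$ and $M'\operatorname{diag}(D_j)_{j\ne i}M=\operatorname{diag}(d_1,\dots,d_n)$. Then $d_j\in[\underline D,\overline D]$. Put

$$\xi=\theta_i-\ell'y_{-i},\qquad t=y_i-\ell'y_{-i}=\xi+e_i,\qquad u=M'y_{-i}.$$

An equivariant set for $\theta_i$ is the same as a set for $\xi$ that depends on $(t,u)$. Integrating out $\beta$ shows that the posterior of $(A,\xi)$ given $y$ is its posterior given $(t,u)$.

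Under $P_A$, the vector $(\xi,u)$ is centered normal and independent of $e_i$. Its covariance matrix is

$$\Sigma_A=\begin{pmatrix}\kappa A+\sigma_0&\sigma'\\ \sigma&\operatorname{diag}(A+d_j)\end{pmatrix},$$

where $\kappa-1$, $\sigma_0$ and $|\sigma|^2$ are $O(1/n)$, and none of $\kappa,\sigma_0,\sigma$ depends on $A$. Given $u$, we have $\xi\sim N(\mu_A,s_A^2)$ with

$$\mu_A=\sum_j\frac{\sigma_ju_j}{A+d_j},\qquad 0\le s_A^2-A\lesssim\frac{1+A}n,\qquad \partial_As_A^2=1+O(1/n).$$

Put $T=(\xi-\mu_A)/s_A$ and $Z=(t-\mu_A)/\sqrt{s_A^2+D}$. This pair is independent of $u$ and has the law of Section 5.1 with $B=D/(s_A^2+D)$. Also $T-v_i/\sqrt A\to0$ in $L^4$, locally uniformly in $A$.

We write $p_A$ for densities under $P_A$, $\bar p$ for their $\pi$-mixtures, and $\langle\cdot\rangle=E^\pi[\,\cdot\mid u]$. Let $Q_a$ be the law of $(\xi,t)$ when $\xi\sim N(0,a)$ and $t=\xi+e_i$. Define

$$\hat A=\frac1n\sum_j(u_j^2-d_j),\qquad \Lambda=\int_0^\infty(1+A)^2(\partial_A\mu_A)^2\,dA,\qquad \Gamma=\frac1n+\Lambda+\big\langle(A-\hat A)^2\big\rangle .$$

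By R3, $\Gamma$ is finite for large $n$. By Cauchy–Schwarz, $\sup_A|\mu_A|\le\sqrt\Lambda$. Moreover, $\Lambda$ is a nonnegative quadratic form in $u$ with trace $O(1/n)$. The bound $P(\chi_n^2\le nx)\le(ex)^{n/2}$ gives, with $A_1=2e(a+\overline D)$,

$$P_A(\hat A\le a)\le(A_1/2A)^{n/2}\qquad(A\ge A_1). \tag{A.1}$$

Finally, let $\tau_A(t,u)$ be the total variation distance between the posterior of $\xi$ and its $P_A$-conditional law given $(t,u)$.

**Lemma 1 [Concentration].** When $\hat A$ lies in a fixed compact subset of $(0,\infty)$,

$$\|P^\pi(\cdot\mid u)-Q_{\hat A}\|_{\rm TV}\lesssim\sqrt\Gamma.$$

The quantities $\hat A-A$, $\Gamma$, $\|P_A(\cdot\mid u)-Q_{\hat A}\|_{\rm TV}$ and $\tau_A$ tend to zero in $P_A$-probability, uniformly on compact subsets of $\mathcal S$.

**Lemma 2 [Conservation].** Assume R1–R3. Let $g$ range over a bounded set of $C^1$ functions supported in a fixed interval $[a_1,a_2]\subset(0,\infty)$. Put $\iota(a)=\frac12\sum_j(a+d_j)^{-2}$ and $G(A)=\int_A^\infty g(a)\iota(a)\,da$. Uniformly in $g$ and $C_i$,

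$$\int G\Delta\,d\pi-\int g\Delta'\,d\pi=\int\frac{g\nu}{2A}\,d\pi+o(1).$$

Under R4, the second integral on the left is $o(1)$, with the same uniformity.

**Proof of Theorem 1.** Apply Lemma 2 with $g=-m\psi'/\iota$, so that $G=m\psi$. Eigenvalue interlacing gives $2\iota=\operatorname{tr}[V^{-2}]+O(1)$, and $|\nu|\le2$. ∎

**Proof of Theorem 2.** We first show that in case (b), $\Delta=\Delta'=0$ almost everywhere with respect to $\pi$.

Let $U_A=P_A(\theta_i\in C_i\mid t,u)-\gamma$. Let $U_\infty$ be the same quantity computed with $\xi\sim N(t,D)$. With $B=D/(s_A^2+D)$, the conditional law of $\xi$ is $N(t-\sqrt{DB}\,Z,\,D(1-B))$. Therefore

$$E_A|U_A-U_\infty|\lesssim(1+A)^{-1/2}.$$

Since $E^\pi[U_A\mid t,u]=0$, we also have $|U_\infty|\le E^\pi[\,|U_A-U_\infty|\mid t,u]$. Hence $U_A$ is integrable under $\pi(dA)P_A$, and Fubini's theorem gives $\int\Delta\,d\pi=0$. As $\Delta\ge0$, it vanishes $\pi$-almost everywhere. Its derivative vanishes at each of its zeros.

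In all three cases, then, the left side in Lemma 2 tends to zero. In case (c) this uses $|G|\lesssim m$. Since $\nu$ is bounded, uniform approximation gives

$$\int f\nu\,d\pi\to0\qquad\text{for every } f\in C_c(0,\infty). \tag{A.2}$$

The form of (5.2) implies, for every measurable $K\subset\mathbb R$,

$$|K|-|K_B(x)|\ \ge\ E\big[(\lambda_0(x)+\lambda T^2)\,(1_K-1_{K_B(x)})(W)\mid Z=x\big], \tag{A.3}$$

with equality only if the two sets agree almost everywhere. Apply this, given $(t,u)$, to $C_i$ standardized by the conditional mean and variance of $\xi$. Taking expectations gives

$$\frac{E_A|C_i|}{\sqrt{s_A^2B}}\ \ge\ 2z\rho(B)+E_A\big[(\lambda_0(Z)+\lambda T^2)(1\{\theta_i\in C_i\}-\gamma)\big].$$

The proof of Proposition 1 shows that $|\lambda_0(x)|\lesssim1+x^2$ and that $\lambda(B)$ is continuous. For $A\in\mathcal S$ we have $|U_A|\le\tau_A+|\mathrm{PC}-\gamma|\to0$ in probability. It follows that

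$$E_A|C_i|\ge\sqrt{g_{1i}}\,\{2z\rho(B_i)-\lambda(B_i)\nu(A)\}-o(1),$$

with a remainder that is bounded on compact sets. Multiply by $f$ and integrate. Dominated convergence and (A.2) finish the proof. ∎

The proof of Theorem 3 uses four more lemmas. Fix $\mathcal A=[a_1,a_2]\subset(0,\infty)$, and put $\mathcal A'=[a_1/2,2a_2]$ and $\epsilon_L=8\Phi(-L/(2\sqrt D))$.

**Lemma 3 [A bounded exact rule].** Suppose that the posterior is proper and $\epsilon_L\le\min(\alpha,\gamma,1/4)$. There is a function $\varphi_0(\xi,t,u)\in[0,1]$ with the following properties.

1. $E[\varphi_0\mid\xi,u]=E^\pi[\varphi_0\mid t,u]=\gamma$ almost everywhere.
2. $|\varphi_0-\gamma|\le\epsilon_L$ if $\max(|\xi|,|t|)\le L-\sqrt\Lambda$.
3. $\varphi_0=0$ if $|\xi|>\max(L,2|t|)+3\sqrt\Lambda$.

Let $K^a(t)$ denote the set $C_i^*$ evaluated at $A=a$, $\beta=0$ and $y_i=t$.

**Lemma 4 [A smooth target].** For large $L$ there is a smooth function $\zeta(\xi,t,a)$, supported in $\{|\xi|\le L-1/L,\ |t|\le L/2+1,\ a\in\mathcal A'\}$, with the following properties.

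1. Under $Q_a$, $E[\zeta\mid t]=0$ and $E[\zeta\xi]=E[\zeta\xi^2]=0$.
2. $2\epsilon_L\le\gamma+\zeta\le1-2\epsilon_L$.
3. As $L\to\infty$,
$$\sup_{a\in\mathcal A}E_{Q_a}\int\big|(\gamma+\zeta)1\{|\xi|\le\max(L,2|t|)\}-1_{K^a(t)}(\xi)\big|\,d\xi\to0 .$$

The next lemma is the main step. It converts three limiting moment conditions into identities that hold exactly for finite $m$.

**Lemma 5 [Exact correction].** Let $F^*(\xi,a)$ be smooth and supported in $[-L',L']\times\mathcal A'$, with $L'\ge1$. Suppose that $F^*(\cdot,a)$ is orthogonal to $1,\xi,\xi^2$ under $N(0,a)$ for each $a$. For small $\delta$ and large $n$, there are functions $\chi(u)\in[0,1]$ and $F(\xi,u)$ with the following properties.

1. $\chi=1$ if $\Gamma\le\delta^2$, and $\chi=0$ if $\Gamma\ge\delta$.
2. $F=0$ unless $|\xi|\le L'$ and $u\in\mathcal G=\{\Gamma\le\delta,\ \hat A\in\mathcal A'\}$.
3. $E_AF=0$ for every $A>0$, and $\langle F\rangle=0$.
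4. $|F-\chi F^*(\xi,\hat A)|\lesssim1/|\log\delta|$, with a constant free of $n$ and $\delta$.

**Lemma 6 [Removing randomization].** Let $\varphi(\xi,t,u)\in[0,1]$ have bounded support in $\xi$ for each $(t,u)$. Let $\hat K(t,u)$ be a measurable family of bounded sets. There is an indicator function, vanishing wherever $\varphi$ does, that has almost everywhere the same values as $\varphi$ of

$$E[\varphi\mid\xi,u],\qquad E^\pi[\varphi\mid t,u],\qquad \int|\varphi-1_{\hat K}|\,d\xi .$$

**Proof of Theorem 3.** Fix a large $L$ and take $\varphi_0$ and $\zeta$ from Lemmas 3 and 4. Apply Lemma 5 to $F^*(\xi,a)=E\,\zeta(\xi,\xi+e_i,a)$, with $L'=L-1/L$. Constants below may depend on $\mathcal A$ and $L$, but not on $\delta$ or $n$.

*Step 1: exactness.* For $u\notin\mathcal G$ put $f_1=f_2=0$. For $u\in\mathcal G$ put

$$f_1=\chi\,\zeta(\xi,t,\hat A)+\{F-\chi F^*(\xi,\hat A)\}\frac{1\{|t|\le1\}}{P(|t|\le1\mid\xi)},$$

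$$r(t,u)=\int f_1\,\bar p(\xi,t\mid u)\,d\xi,\qquad f_2=-\frac{r(t,u)\,1\{|\xi|\le1\}}{2\,\bar p(\xi,t\mid u)}.$$

Then $E[f_1\mid\xi,u]=F$, so $\int r\,dt=\langle F\rangle=0$. This gives $E[f_2\mid\xi,u]=0$. By construction, $E^\pi[f_1+f_2\mid t,u]=0$. Hence $\varphi=\varphi_0+f_1+f_2$ satisfies

$$E^\pi[\varphi\mid t,u]=\gamma,\qquad E_A\varphi=\gamma+E_AF=\gamma\quad\text{for all } A>0 .$$

*Step 2: range.* If $\bar p(\cdot\mid u)$ were the density of $Q_{\hat A}$, the term $\chi\zeta$ would contribute nothing to $r$. Lemmas 1 and 5 therefore give $|r|\lesssim\sqrt\delta+1/|\log\delta|$.

On $\mathcal G$ and for small $\delta$, Chebyshev's inequality puts at least half the posterior mass on $|A-\hat A|\le a_1/4$. So $\bar p(\xi,t\mid u)$ is bounded below on the support of $f_2$. Choose $\delta\le L^{-2}$ so small that

$$|f_1+f_2-\chi\zeta|\le\epsilon_L .$$

On the supports of $f_1$ and $f_2$ we have $|\varphi_0-\gamma|\le\epsilon_L$. Property 2 of Lemma 4 now gives $0\le\varphi\le1$.

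*Step 3: length.* Let $\hat K=K^{\tilde A}(t)$, where $\tilde A$ is the point of $\mathcal A$ nearest to $\hat A$. For all data,

$$\int|\varphi-1_{\hat K}|\,d\xi\lesssim1+|t|+\sqrt\Lambda .$$

Let $A\in\mathcal S\cap[2a_1,a_2/2]$. The right side is then bounded in $L^2(P_A)$. By Lemma 1 we may, with error $o(1)$, restrict to the event $\{\Gamma\le\delta^2,\ \hat A\in\mathcal A\}$ and replace the conditional law of $t$ by its law under $Q_{\hat A}$.

On that event, the $L^1(d\xi)$ distance from $\varphi$ to $(\gamma+\zeta)1\{|\xi|\le\max(L,2|t|)\}$ is at most

$$4L\epsilon_L+8/L+4|t|\,1\{|t|>L/2\}.$$

Together with property 3 of Lemma 4, this gives

$$\lim_{L\to\infty}\limsup_{m\to\infty}\ \sup_{A\in\mathcal S\cap[2a_1,a_2/2]}E_A\int|\varphi-1_{\hat K}|\,d\xi=0 .$$

*Step 4: conclusion.* Replace $\varphi$ by a Borel version of the indicator from Lemma 6, and translate its $\xi$-section by $\ell'y_{-i}$. On the null set of $(t,u)$ where the posterior coverage differs from $\gamma$, use the equal-tailed credible interval instead. The resulting set is bounded and satisfies (1.1).

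We have $\ell'y_{-i}-x_i'\beta\to0$ and $\tilde A\to A$ in probability. The continuity and the linear bound in the proof of Proposition 1 then give $E_A|(\ell'y_{-i}+\hat K)\triangle C_i^*|\to0$, uniformly over the same range of $A$.

Take $\mathcal A=[1/k,k]$, choose $L$ and $\delta$ so that the limiting error is below $1/k$, and let $k$ increase slowly enough with $m$. For the finitely many remaining $m$, apply Lemma 6 to $\varphi_0$ with $\hat K$ empty. ∎

### A.2 Proofs of propositions and corollaries

**Proof of Proposition 1.** For any $\lambda\ge0$, define the set (5.2) by taking $\lambda_0(x)$ to be the $\gamma$-quantile of $1/\phi(W)-\lambda T^2$ given $Z=x$. This variable is a nonconstant analytic function of $W$. Its distribution function is therefore continuous and strictly increasing on its range.

Consequently $\lambda_0$ is continuous in $(B,\lambda,x)$. For bounded $\lambda$ we have $-c(1+x^2)\le\lambda_0\le1/\phi(z)$, so the set lies in $\{|w|\le c(1+|x|)\}$. Its indicator is thus continuous in $(B,\lambda,x)$ as an element of $L^1(dw)$. Inequality (A.3) holds for every $\lambda\ge0$.

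Let $N(\lambda)$ be the left side minus the right side of the second equation in (5.1). It is continuous, and $N(0)=-2z\phi(z)B<0$. Fix a bounded symmetric set $K'$ of probability $\gamma$ with $E[W^2;W\in K']=\gamma+\epsilon_0>\gamma$. By (A.3),

$$|K'|\ge\lambda\{B\epsilon_0-N(\lambda)\}.$$

Hence $N(\lambda)>0$ for $\lambda>|K'|/(B\epsilon_0)$, and $N$ has a positive zero. By (A.3), any zero gives the essentially unique minimizer.

Suppose that $N$ had two zeros. They would give the same set for almost every $x$, and the essential extremes $w_-<w_+$ of that set would satisfy both boundary equations. Then both $T^2$ and $\phi$ would take equal values at $w_-$ and $w_+$, which forces $x=0$. So the zero is unique. It is locally bounded in $B$, so $\lambda(B)$ and $\rho(B)$ are continuous.

The third derivative of $1/\phi$ has a single simple zero. By Rolle's theorem, the boundary equation in (5.2) has at most four roots, counted with multiplicity. Thus the set has at most two components.

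The interval $[-z,z]$ is the essentially unique shortest set of probability $\gamma$, and it violates (5.1). Hence $\rho>1$. For any family with probabilities $\gamma$,

$$B^{-1}E[T^2-1;\,W\in K(Z)]=E\big[W^2-1+2\sqrt{(1-B)/B}\;ZW;\ W\in K(Z)\big].$$

By (A.3), $E|K(Z)|\ge2z\rho(B)$ whenever this quantity is nonnegative. Replacing $K_B(x)$ by $K_B(-x)$ if necessary makes the $ZW$ term nonnegative. The quantity is then nonnegative for all smaller $B$, which proves monotonicity. Intervals centered at $\epsilon\operatorname{sign}(x)$ make it nonnegative for small $B$, which proves $\rho(0+)=1$.

The set $\{w_0\le|w|\le w_1\}$ satisfies (5.1) for every $B$, so $\rho\le(w_1-w_0)/z$. Choose constants with $l_0+l_1w^2=1/\phi(w)$ at $w_0$ and $w_1$. Every family satisfying (5.1) has

$$E|K(Z)|\ge(l_0+l_1)\gamma-E\big(l_0+l_1T^2-1/\phi(W)\big)_+ .$$

Because $1/\phi$ is convex in $w^2$, the right side tends to $2(w_1-w_0)$ as $B\to1$. ∎

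**Proof of Corollary 1.** Efficiency and Lemma 1 give $\mathrm{PC}\to\gamma$ in probability and $\nu\to2z\phi(z)B_i$. Theorem 1 becomes

$$m\int\psi\Delta\,d\pi=-2z\phi(z)D_i\int\psi'J_m\,dA+o(1).$$

On compact sets, the functions $J_m$ are uniformly Lipschitz and bounded away from $0$ and $\infty$. Parts 1 and 3 follow by passing to subsequential limits. For part 2, the ratio of the functions $J_m$ for areas $i$ and $j$ is $(A+D_j)/(A+D_i)$, which is not constant. ∎

**Proof of Corollary 2.** Let $K$ be an interval with lower and upper normal tail probabilities $\alpha_1$ and $\alpha_2$, where $\alpha_1+\alpha_2=\alpha$. Put $k(x)=z_x\phi(z_x)$. Then

$$E[(1\{W\notin K\}-\alpha)T^2\mid Z]=B\{k(\alpha_1)+k(\alpha_2)\}+2\sqrt{B(1-B)}\,Z\{\phi(z_{\alpha_2})-\phi(z_{\alpha_1})\}.$$

Since $k'(x)=z_x^2-1$, the function $k$ is concave on $[0,1/2]$, and $k(0)=0$. So it is subadditive there, and the right side is at least

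$$\phi(z_\alpha)\{Bz_\alpha-2\sqrt{B(1-B)}\,|Z|\}.$$

A credible interval differs from an interval of $P_A$-conditional probability $\gamma$ by a set of conditional probability at most $\tau_A$. Using $E|Z|=2\phi(0)$, we obtain for $A\in\mathcal S$

$$\nu(A)\ge\phi(z_\alpha)B_i\big\{z_\alpha-4\phi(0)\sqrt{A/D_i}\big\}-o(1).$$

The main term is positive for $A<A^*$. If (a) or (b) held for infinitely many $m$, this would contradict (A.2) along that subsequence. ∎

## Appendix B

### B.1 Proof of lemmas

**Proof of Lemma 1.** For $\hat A$ in a compact subset of $(0,\infty)$ and all $A>0$,

$$\|N(\mu_A,s_A^2)-N(0,\hat A)\|_{\rm TV}\lesssim\sqrt\Lambda+|A-\hat A|+1/n .$$

Averaging over the posterior gives the first claim.

Let $A_0$ be the true value. Moment bounds give $\hat A\to A_0$ and $\Lambda\to0$ in probability. For the posterior we follow Schwartz (1965). Let $\mathcal E=\{|\hat A-A_0|\le\epsilon/2\}$. Bernstein's inequality for bounded $A$, together with (A.1) and R3 for large $A$, gives

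$$E_{A_0}\Big[1_{\mathcal E}\int_{|A-A_0|>\epsilon}(A-A_0)^2\frac{p_A(u)}{p_{A_0}(u)}\,d\pi\Big]=\int_{|A-A_0|>\epsilon}(A-A_0)^2P_A(\mathcal E)\,d\pi\lesssim e^{-cn}.$$

On $\mathcal E$ we have $|\partial_A\log p_A(u)|\lesssim n$. For a small fixed $\eta$, therefore,

$$\int\frac{p_A(u)}{p_{A_0}(u)}\,d\pi\ge\pi\big((A_0-\eta,A_0+\eta)\big)\,e^{-cn/2}.$$

This prior mass is bounded below on compact subsets of $\mathcal S$. Hence $\langle(A-A_0)^2\rangle\to0$ in probability, and so do $\Gamma$ and both distances to $Q_{\hat A}$.

For any two laws $P,P'$ of $(\xi,t)$, one has $E_P\|P(\cdot\mid t)-P'(\cdot\mid t)\|_{\rm TV}\le2\|P-P'\|_{\rm TV}$. This gives $\tau_{A_0}\to0$. ∎

**Proof of Lemma 2.** Let $f=1\{\theta_i\in C_i\}-\mathrm{PC}$. Then $E_Af=\Delta(A)$, $E^\pi[f\mid t,u]=0$ and $|E_A[f\mid t,u]|\le\tau_A$. The score of $u$ is

$$S_a=\frac12\sum_j\frac{u_j^2-a-d_j}{(a+d_j)^2}.$$

The score of $\xi$ given $u$ is $(\partial_As_A^2)(T^2-1)/(2s_A^2)+(\partial_A\mu_A)T/s_A$. Uniformly on $[a_1,a_2]$, therefore,

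$$\Delta'(A)=E_A[fS_A]-\frac{\nu(A)}{2A}+o(1). \tag{B.1}$$

Put $R_a=G(a)-g(a)S_a$, extended as a constant to $a\le a_1$. The statistic $R_{\hat A}$ is $O(n)$ and vanishes when $\hat A>a_2$. By (A.1) with $a=a_2$, it is integrable under $\pi(dA)P_A$, and the range $A>A_1$ contributes $o(1)$. Conditioning on the data gives

$$\int E_A[fR_{\hat A}]\,d\pi=0. \tag{B.2}$$

Next,

$$\partial_aR_a=\sum_j\Big\{\frac{g(a)}{(a+d_j)^3}-\frac{g'(a)}{2(a+d_j)^2}\Big\}(u_j^2-a-d_j).$$

So $|\partial_aR_a|\lesssim Y+n|a-A|$, where

$$Y=\max_{l=2,3}\ \sup_{a\in[a_1,a_2]}\Big|\sum_j\frac{u_j^2-A-d_j}{(a+d_j)^l}\Big| .$$

Bound each supremum by its value at $a_1$ plus the integral of the absolute derivative. For $A\le A_1$ this gives $\|Y\|_4\lesssim\sqrt n$. Also $\|\hat A-A\|_4\lesssim n^{-1/2}$. Hence $\|R_{\hat A}-R_A\|_2\lesssim1$, and

$$|E_A[f(R_{\hat A}-R_A)]|\lesssim\|\tau_A\|_2 .$$

By Lemma 1 and dominated convergence, we may replace $R_{\hat A}$ by $R_A$ in (B.2) with error $o(1)$. Thus

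$$\int G\Delta\,d\pi=\int g\,E_A[fS_A]\,d\pi+o(1),$$

and (B.1) gives the identity.

Under R4, $\int g\Delta'\,d\pi=-\int(g\pi)'\Delta\,dA$. This tends to zero because $|\Delta|\le E_A\tau_A\to0$ on $\mathcal S$, while $(g\pi)'$ is bounded and vanishes off $\mathcal S$. None of these bounds depends on $C_i$. ∎

**Proof of Lemma 3.** Fix $A$ and put $\xi_c=\xi-\mu_A$ and $t_c=t-\mu_A$. Consider the event

$$|\xi_c|\le\max(L,2|t_c|).$$

If it fails, then $|\xi_c-at_c|>L/2$ for every $a\in[0,1]$. So its complement has conditional probability at most $2\Phi(-L/(2\sqrt D))$ given $T$, and also given $Z$.

Let $\Omega$ be the intersection of this event with its image under the exchange of $T$ and $Z$. Then $\Omega$ is symmetric, contains $\{|\xi_c|\le L,\ |t_c|\le L\}$, and satisfies $P(\Omega^c\mid T)\le\epsilon_L/2\le1/8$. Put

$$b=\frac{\gamma-(\gamma-\epsilon_L)P(\Omega\mid T)}{2\epsilon_L}\in\Big[\frac12,\frac34\Big].$$

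We seek a function $\psi(A,T,Z)$, symmetric in $(T,Z)$, with $0\le\psi\le1_\Omega$ and $E[\psi\mid A,T]=b$. The argument is a marginal duality of the kind in Kellerer (1961).

Let $E_1,E_2\subset\mathbb R$ be disjoint, with normal probabilities $P_1,P_2$, and let $q=P(T\in E_1,Z\in E_2)$. Since $T$ and $Z$ are positively correlated standard normals, $E[h(T)h(Z)]\ge0$ for all bounded $h$. Taking $h=1_{E_1}-2\cdot1_{E_2}$ gives $(P_1-q)+4(P_2-q)-4q\ge0$, that is, $9q\le P_1+4P_2$. Hence

$$P(\Omega,\,T\in E_1,\,Z\notin E_2)\ge\tfrac78P_1-q\ge\tfrac34P_1-\tfrac12P_2\ge E[b\,(1_{E_1}-1_{E_2})(T)]. \tag{B.3}$$

Now draw $A$ from a probability measure equivalent to $\pi$. The attainable functions $E[\psi\mid A,T]$ form a convex, weakly compact subset of $L^2$. For $h(A,T)\in L^2$, its support function is

$$\tfrac12E\big[1_\Omega\,(h(A,T)+h(A,Z))_+\big]=\int_0^\infty P\big(\Omega,\ h(A,T)>x,\ h(A,Z)\ge-x\big)\,dx .$$

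By (B.3), with $E_1=\{h>x\}$ and $E_2=\{h<-x\}$, this is at least $E[hb]$. The separation theorem shows that $b$ is attainable.

Put $\varphi_A=(\gamma-\epsilon_L)1_\Omega+2\epsilon_L\psi$. For $\pi$-almost every $A$, it has conditional mean $\gamma$ given $T$ and given $Z$. Define

$$\varphi_0=\int\varphi_A\,p_A(\xi,t,u)\,d\pi\Big/\int p_A(\xi,t,u)\,d\pi .$$

The mixing weights do not depend on $t$, so both conditional means are preserved. Properties 2 and 3 follow from $|\mu_A|\le\sqrt\Lambda$. ∎

**Proof of Lemma 4.** Start with

$$\zeta_0=(1-L^{-2})\,(1_{K^a(t)}(\xi)-\gamma)\;1\{|\xi|\le L-2/L,\ |t|\le L/2\}.$$

Then $\gamma L^{-2}\le\gamma+\zeta_0\le1-\alpha L^{-2}$. Property 3 holds for $\zeta_0$ because $K^a(t)\subset\{|\xi|\le c(1+|t|)\}$. By (5.1) and Gaussian tail bounds, $E[\zeta_0\mid t]$ and $E[\zeta_0\xi^2]$ are $O(e^{-cL^2})$, uniformly in $t$ and in $a$ near $\mathcal A'$.

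Convolve $\zeta_0$ in $(\xi,t,a)$ with a narrow smooth probability kernel that is even in each variable. The bounds on its values are preserved. As the width tends to zero with $L$ fixed, the two error bounds increase by $o(1)$, because the Gaussian weights are continuous in $L^1$ under translation and change of parameters. The quantity in property 3 also changes by $o(1)$, by the continuity established for Proposition 1. Choose the width so that all these changes are below $e^{-cL^2}$, and call the result $\zeta_1$.

Let $w$ be $\xi$ standardized by its conditional mean and variance given $t$ under $Q_a$. Take smooth even functions $k_0\ge0$ and $k_2$, supported in $[-1,1]$, with

$$Ek_0(W)=1,\qquad Ek_2(W)=0,\qquad EW^2k_2(W)=1.$$

Subtract $k_0(w)E[\zeta_1\mid t]$ from $\zeta_1$. Then subtract the multiple of $k_2(w)k_0(t)$, depending on $a$, that makes the moment against $\xi^2$ zero.

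Both corrections are smooth and $O(e^{-cL^2})$, and they respect the required support in $(\xi,t)$. Since $\epsilon_L$ is also $o(L^{-2})$, properties 2 and 3 hold for large $L$. Every function used is even under $(\xi,t)\mapsto(-\xi,-t)$, so the moment against $\xi$ vanishes. Finally, multiply by a smooth function of $a$ with values in $[0,1]$ that equals $1$ on $\mathcal A$ and is supported in $\mathcal A'$. ∎

**Proof of Lemma 5.** Generating unbiased estimators of zero by a differential operator goes back to Wijsman (1958). Here the operator comes from Gaussian integration by parts (Stein, 1981). The additional task is to make the posterior mean vanish as well. Write $\partial_j=\partial/\partial u_j$, and use a prime for $\partial/\partial\xi$.

*Step 1: an identity that holds for all $A$.* Given smooth compactly supported functions $h_1,\dots,h_n$ of $(\xi,u)$, put $H_0=\sum_j\partial_jh_j$, $H_j=-\kappa h_j'$ and

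$$F=\xi H_0+\sum_ju_jH_j-\sigma_0H_0'-\sum_j\sigma_j(\partial_jH_0+H_j')-\sum_jd_j\,\partial_jH_j. \tag{B.4}$$

Since $\kappa H_0'+\sum_j\partial_jH_j=0$, the field $H=(H_0,\dots,H_n)$ satisfies

$$p_A(\xi,u)\,F=-\operatorname{div}\big(p_A(\xi,u)\,\Sigma_AH\big)\qquad\text{for every } A>0.$$

Hence $E_AF=0$. Multiply this identity by a smooth function of $u$, integrate by parts, and integrate over $\pi$. This shows that $\langle F\rangle=0$ provided that $\langle(\Sigma_AH)_j\rangle=0$ for all $j\ge1$, that is,

$$\kappa\big\langle(A+d_j)h_j'\big\rangle=\sigma_j\langle H_0\rangle,\qquad j=1,\dots,n. \tag{B.5}$$

*Step 2: derivative bounds.* Work on the open set $\{\Gamma<2\delta,\ a_1/4<\hat A<4a_2\}$, which contains the compact set $\mathcal G$. Put $\epsilon=1/|\log\delta|$, with $\delta$ so small that $\sqrt{2\delta}\le\epsilon\le1$. Let $\omega_j=1+|u_j|$ and $\varrho_j=\omega_j/n+|\sigma_j|$. On this set,

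$$\sum_j\varrho_j\omega_j\lesssim1,\qquad 1/n\le\epsilon. \tag{B.6}$$

Write $f\prec b$ if, for all $k,l\ge0$,

$$|\partial_\xi^l\partial_{j_1}\cdots\partial_{j_k}f|\le c_{k,l}\,b\,\omega_{j_1}\cdots\omega_{j_k},$$

with constants free of $n$, $\delta$, $A$ and the indices. This relation respects sums and products, and $f\prec b$ implies $\partial_jf\prec b\,\omega_j$. If $0<f\prec f$, then $1/f\prec1/f$. We need three facts.

First,

$$f(A,\xi,u)\prec b(A,u)\quad\text{implies}\quad\langle f\rangle\prec\langle b\rangle. \tag{B.7}$$

Indeed, $\partial_j\log p_A(u)=-u_j/(A+d_j)$ gives $p_A(u)\prec p_A(u)$. The posterior density of $A$ with respect to $\pi$ inherits this property. Now write $\xi=\mu_A+s_AT$ and use $|\partial_j\mu_A|\lesssim n^{-1/2}$.

Second, $\Gamma\prec\Gamma$. To see this, note that $\partial_j\hat A\prec\omega_j/n$, so $(A-\hat A)^2\prec(A-\hat A)^2+1/n$. Also $\Lambda\prec\Lambda+1/n$, because $\Lambda$ is a nonnegative quadratic form with trace $O(1/n)$.

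Third, if $f(\xi,a)$ is a fixed smooth function with bounded derivatives of all orders $\ge0$, then

$$\big\langle A^lf(\xi,\hat A)\big\rangle-\hat A^l\,E_Wf(\hat A^{1/2}W,\hat A)\prec\sqrt\Gamma\le\epsilon,\qquad l=0,1. \tag{B.8}$$

The function $\Psi(\mu,s,a)=Ef(\mu+\sqrt s\,W,a)$ has bounded derivatives on $s\ge0$, by the heat equation. Therefore

$$A^l\Psi(\mu_A,s_A^2,\hat A)-\hat A^l\Psi(0,\hat A,\hat A)\prec\sqrt\Lambda+|A-\hat A|+n^{-1/2},$$

and (B.7) gives (B.8).

Take a smooth $\chi_0$ with values in $[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $\chi=\chi_0(\log\Gamma/\log\delta)$. Since $\Gamma\prec\Gamma$, we have $\partial_j\chi\prec\epsilon\,\omega_j$.

*Step 3: the main term.* With $\phi_a$ the $N(0,a)$ density, define

$$h(\xi,a)=-\frac1{a\,\phi_a(\xi)}\int_{-\infty}^\xi F^*(x,a)\phi_a(x)\,dx .$$

Then $\xi h-ah'=F^*$. Orthogonality to $1$ makes $h$ supported in $[-L',L']\times\mathcal A'$. Under $N(0,a)$ we have $E[\xi F^*]=aEh$ and $E[\xi^2F^*]=2a^2Eh'$, so $Eh=Eh'=0$.

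Put $\tilde h=\chi\,h(\xi,\hat A)$. Then $\tilde h\prec1$ and $\partial_j\tilde h\prec\epsilon\,\omega_j$. The choice $h_j^\circ=u_j\tilde h/n$ gives

$$H_0^\circ=\tilde h+n^{-1}\sum_ju_j\partial_j\tilde h,\qquad H_0^\circ-\tilde h\prec\epsilon .$$

Substituting in (B.4) and using (B.6), the corresponding function is

$$F^\circ=\xi\tilde h-\hat A\tilde h'+O(\epsilon)=\chi F^*(\xi,\hat A)+O(\epsilon).$$

By (B.7) and (B.8), the defect in (B.5) is

$$b_j=\sigma_j\langle H_0^\circ\rangle-\kappa n^{-1}u_j\big\langle(A+d_j)\tilde h'\big\rangle\prec\epsilon\varrho_j .$$

*Step 4: removing the defect.* Take a smooth even function $k_0(\xi)\ge0$, not identically zero and supported in $[-1,1]$. Put $k_1=\xi k_0$ and

$$k=k_1-k_0\,\langle k_1\rangle/\langle k_0\rangle .$$

Then $\langle k\rangle=0$, and (B.8) gives $k-k_1\prec\epsilon$. Define

$$\eta_j=\langle\partial_jk\rangle\prec\epsilon\,\omega_j,\qquad r_j=\kappa\big\langle(A+d_j)k'\big\rangle\prec1 .$$

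Under $N(0,a)$ we have $Ek_1'=E[\xi^2k_0]/a>0$. So for small $\delta$, the $r_j$ are bounded below by a positive constant.

Set $h_j=h_j^\circ+c_j(u)\,k$. Because $\langle k\rangle=0$, no derivative of $c_j$ appears in (B.5). The equations reduce to the linear system

$$r_jc_j=b_j+\sigma_j\sum_l\eta_lc_l .$$

Its solution is

$$c_j=\frac1{r_j}\Big\{b_j+\sigma_j\,\frac{\sum_l\eta_lb_l/r_l}{1-\sum_l\eta_l\sigma_l/r_l}\Big\}.$$

By (B.6), both sums are $\prec\epsilon$. For small $\delta$ the denominator is at least $1/2$, and $c_j\prec\epsilon\varrho_j$. The $c_j$ vanish off $\mathcal G$, so the $h_j$ extend by zero to smooth compactly supported functions.

The correction changes $H_0$ by a term $\prec\epsilon$ and each $H_j$ by a term $\prec\epsilon\varrho_j$. By (B.4) and (B.6), it changes $F$ by $O(\epsilon)$. All four properties follow. ∎

**Proof of Lemma 6.** This is a variant of the theorem of Romanovsky and Sudakov (1965). We use the extreme point method of Lindenstrauss (1966).

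The third quantity equals $\int\varphi\,(1-2\cdot1_{\hat K})\,d\xi+|\hat K|$, so all three constraints are affine. Consider the $[0,1]$-valued functions that vanish wherever $\varphi$ does and satisfy the constraints. They form a nonempty, convex, weak\* compact subset of $L^\infty$. Let $\varphi_1$ be an extreme point.

Suppose that $\{\epsilon<\varphi_1<1-\epsilon\}$ has positive measure for some $\epsilon>0$. By continuity of translation in $L^1$, there are $s>0$ and a set $E_0$ of positive measure and diameter below $s$ such that all sixteen translates

$$E_0+(js,ks,0),\qquad 0\le j,k\le3,$$

lie in that set. The translates are disjoint.

Each point of $E_0$ determines a $4\times4$ grid in the $(\xi,t)$ plane. Require of sixteen numbers on this grid that the weighted sums corresponding to the three constraints vanish along each relevant grid line. These are twelve homogeneous linear equations, so a unit solution exists. It can be chosen measurably by Gaussian elimination.

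These solutions define a nonzero function $g$ on the union of the translates, with $|g|\le1$, whose three weighted integrals vanish. Then $\varphi_1\pm\epsilon g$ both satisfy the constraints, contradicting extremality. Hence $\varphi_1$ is an indicator almost everywhere. ∎
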